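# Locating the Errors of Optimally Robust Classifiers using Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2020) bound the intrinsic robustness of a conditional generative model by comparing each class with a Gaussian, and their bound is largest when all errors fall in one class. We ask whether the most robust imperfect classifier really sacrifices a single class. We prove that this is optimal whenever the classes are separated and log-concave, for every norm and every perturbation strength, and that a Lipschitz generator alone is not enough. The reason is a new property of log-concave measures: for every $\epsilon>0$, the least measure of the $\epsilon$-expansion of a set is a concave function of the measure of the set. We also prove a sharp bound on the adversarial risk of an optimal classifier at all larger strengths. The proofs need no description of the optimal sets and no regularity theory. They extend to nonnegatively curved spaces, and they recover the classical concavity of the isoperimetric profile as $\epsilon\to0$.

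## 1 Introduction

Concentration of measure limits the robustness of any classifier that makes mistakes. In a concentrated space, most inputs lie close to every set of non-negligible measure, and hence close to an error (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019a). The best robustness available to classifiers with risk at least $\alpha$ is called the *intrinsic robustness* (Mahloujifar et al., 2019b).

Zhang et al. (2020) bound this quantity when each class is the image of a Gaussian under a locally Lipschitz generator. They apply the Gaussian isoperimetric inequality to each class and then optimize over the division of the risk among the classes. A calculation with the Gaussian distribution function shows that the best division gives all the errors to one class. That calculation concerns the bound. It does not locate the errors of an optimal classifier, because the bound is generally not attained. Optimal error regions are unknown in general even for a linear generator with a truncated Gaussian latent vector.

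In this paper, we determine how an optimal classifier divides its errors without finding its error region. Our main contributions are:

- We prove that the concentration function of a log-concave measure is concave in the measure of the set, for every norm and every radius (Theorem 4.3). When required of all convex truncations, this property characterizes log-concavity among smooth densities (Theorem 4.7).
- We prove that an error region that is optimal at strength $\epsilon$, and whose measure grows by a factor $\lambda$ at that strength, grows by at most $\lambda^{R/\epsilon}$ at every strength $R\ge\epsilon$ (Theorem 4.4). This gives an exact formula for the isoperimetric profile in terms of the concentration function (Corollary 4.6).
- We deduce an exact single-class formula for the intrinsic robustness of separated log-concave classes. For strongly log-concave classes, *every* optimal classifier errs on just one class (Theorem 4.5). These conclusions fail for general Lipschitz generators (Section 5.3).

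**Notation.** In a metric probability space $(\mathcal M,\mu,\Delta)$, let $d_E(x)=\inf_{e\in E}\Delta(x,e)$, and let $E_r=\{d_E\le r\}$ be the $r$-expansion of $E$. Sets and classifiers are Borel. We write $D(\nu)=\int\log\frac{d\nu}{d\mu}\,d\nu$ for relative entropy, which is $+\infty$ unless $\nu\ll\mu$. If $\nu$ is concentrated on $S$, then $D(\nu)\ge-\log\mu(S)$, with equality for $\nu=\mu(\cdot\mid S)$. We write $W_\infty(\nu,\nu')\le r$ if some coupling of $\nu$ and $\nu'$ has distance at most $r$ almost surely. The standard Gaussian distribution function is $\Phi$.

## 2 Related Work

Mahloujifar et al. (2019b), Prescott et al. (2021) and Zhang and Evans (2022) estimate intrinsic robustness by searching over families of error regions. Xu et al. (2021) show, in experiments and in a Gaussian model, that adversarial training can widen the gaps in accuracy between classes. Bhagoji et al. (2019) and Pydi and Jog (2020) express optimal adversarial risk through transport between two classes. We use the same kind of duality within one class.

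The closest mathematical results concern the isoperimetric profile, which describes infinitesimal expansions. Its concavity under convexity or curvature assumptions is due to Bavard and Pansu (1986), Sternberg and Zumbrun (1999) and Kuwert (2003), among others. See Milman (2009) for Euclidean log-concave measures, Rosales (2025) for anisotropic perimeters in convex domains, and Antonelli et al. (2022) for nonsmooth Riemannian spaces. Milman (2010) proved that concentration implies isoperimetry under such assumptions, and Ledoux (2011) gave a semigroup proof. From this literature we borrow the idea of comparing an optimal set with its own expansions.

These results do not give concavity at a positive radius. Integrating an isoperimetric inequality gives only a lower bound on the concentration function, since an optimal set need not stay optimal as it expands. To our knowledge, concavity at a positive radius was available only where the extremal sets are known, such as Gaussian space (Borell, 1975; Sudakov and Tsirelson, 1978) and the line (Bobkov, 1996).

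Theorem 4.4 is an analogue of Plünnecke's (1970) sumset inequality in the form given by Petridis (2012). That form says that if a finite set $A$ in an abelian group minimizes $|A'+B|/|A'|$ over its nonempty subsets $A'$, with value $\lambda$, then $|A+kB|\le\lambda^k|A|$. Its proofs rely on translation invariance, which our measures lack. We use displacement convexity of entropy (McCann, 1997) in its place.

## 3 Preliminaries

Let $(\mathcal X,\Delta)$ be the input space and $f^*:\mathcal X\to\{1,\dots,K\}$ the ground truth, with $K\ge2$. A conditional generative model defines a distribution $\mu=\sum_i p_i\mu_i$, where $p_i>0$ and $\mu_i$ is the output distribution of the $i$-th generator. We call the support $\mathcal M_i$ of $\mu_i$ the $i$-th class manifold. The classes are *$\epsilon$-separated* if points of different class manifolds are more than $\epsilon$ apart.

The first two definitions follow Zhang et al. (2020).

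**Definition 3.1.** Let $\mathcal E_f=\{f\ne f^*\}$ be the error region of a classifier $f$. Its *risk* is $\mathrm{Risk}_\mu(f)=\mu(\mathcal E_f)$. Its *adversarial risk* and *in-distribution adversarial risk* are

$$\mathrm{AdvRisk}^\epsilon_\mu(f)=\mu\{x:\exists x'\in\mathcal E_f,\ \Delta(x,x')\le\epsilon\},$$

$$\text{In-AdvRisk}^\epsilon_\mu(f)=\sum_i p_i\,\mu_i\{x:\exists x'\in\mathcal E_f\cap\mathcal M_i,\ \Delta(x,x')\le\epsilon\}.$$

**Definition 3.2.** Let $\mathcal F_\alpha=\{f:\mathrm{Risk}_\mu(f)\ge\alpha\}$. The *intrinsic robustness* is

$$\mathrm{Rob}^\epsilon_\mu(\mathcal F_\alpha)=1-\inf_{f\in\mathcal F_\alpha}\mathrm{AdvRisk}^\epsilon_\mu(f).$$

A classifier in $\mathcal F_\alpha$ is *optimal* if it attains the infimum.

For a single class, the problem is described by the following function.

**Definition 3.3.** The *concentration function* of $(\mathcal M,\mu,\Delta)$ at radius $\epsilon>0$ is

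$$h^\epsilon(\alpha)=\inf\{\mu(E_\epsilon):\mu(E)\ge\alpha\},\qquad 0\le\alpha\le1.$$

A set attaining the infimum is *$(\alpha,\epsilon)$-optimal*. The *isoperimetric profile* is

$$I(\alpha)=\inf_{\mu(E)=\alpha}\ \liminf_{t\downarrow0}\frac{\mu(E_t)-\alpha}{t}.$$

The function $h^\epsilon$ is nondecreasing, with $h^\epsilon(0)=0$ and $h^\epsilon(1)=1$. It may jump at $0$. We write $h_i^\epsilon$ for the concentration function of $(\mathcal M_i,\mu_i,\Delta)$.

## 4 Main Theoretical Results

We first isolate the property of a class that our proofs use. It asks that entropy be convex along interpolations in which all mass moves at bounded speed.

**Condition 4.1.** Let $\kappa\ge0$. The space $(\mathcal M,\mu,\Delta)$ satisfies the following.

(a) It is a geodesic space with more than one point, its closed balls are compact, and $\mu$ has full support. Moreover, $\mu\{d_E=r\}=0$ for every set $E$ and every $r>0$.

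(b) Let $\nu_0,\nu_1$ be compactly supported probability measures of finite relative entropy with $W_\infty(\nu_0,\nu_1)\le R$, and let $\delta$ be the distance between their supports. For each $s\in[0,1]$ there is a probability measure $\nu_s$ with $W_\infty(\nu_0,\nu_s)\le sR$, $W_\infty(\nu_s,\nu_1)\le(1-s)R$, and

$$D(\nu_s)\le(1-s)D(\nu_0)+sD(\nu_1)-\tfrac\kappa2s(1-s)\delta^2.$$

A probability measure on $\mathbb R^n$ is *log-concave* if it has a density $e^{-V}$ on the affine hull of its support, where $V$ is convex and may take the value $+\infty$. It is *strongly log-concave* if $V-c\|\cdot\|_2^2$ is convex for some $c>0$. We exclude point masses throughout. The next lemma is derived from known results on optimal transport in Appendix B.

**Lemma 4.2.** Condition 4.1 holds in each of the following cases.

1. The measure $\mu$ is log-concave, $\mathcal M$ is its support, and $\Delta$ comes from any norm. One can take $\kappa=0$, and some $\kappa>0$ if $\mu$ is strongly log-concave.
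2. The space is compact and non-branching, $\mu$ has full support, and the curvature-dimension condition $\mathrm{CD}(0,N)$ holds for some $1<N<\infty$. One can take $\kappa=0$.

The second case allows curved class manifolds. It includes closed connected Riemannian manifolds of nonnegative Ricci curvature, with normalized volume and geodesic distance.

The following is our main theorem, proved in Appendix A.2.

**Theorem 4.3.** Under Condition 4.1, $h^\epsilon$ is concave on $[0,1]$ for every $\epsilon>0$. If $\kappa>0$, it is strictly concave on $\{\alpha:h^\epsilon(\alpha)<1\}$.

The idea is as follows. If concavity failed, some set $E$ would locally minimize $\mu(E_\epsilon)-\lambda\mu(E)$, and every small expansion of $E$ would do strictly worse. Since shrinking $E$ does not help, the marriage theorem gives a random attack that moves the outermost layer of $E_\epsilon$ into $E$ while compressing measure by at most $\lambda$. Convexity of entropy carries this bound to the layer just outside $E_\epsilon$. Expanding $E$ therefore does no worse, a contradiction.

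The same argument controls an optimal set at all larger radii. The proof is in Appendix A.3.

**Theorem 4.4.** Under Condition 4.1, let $\alpha\in(0,1]$ and $\epsilon>0$. Then $(\alpha,\epsilon)$-optimal sets exist, and every such set $E$ satisfies

$$\mu(E_R)\le\alpha\left(\frac{h^\epsilon(\alpha)}{\alpha}\right)^{R/\epsilon}\qquad\text{for all }R\ge\epsilon.$$

Together, these theorems answer our question about classifiers. The proof is in Appendix A.4.

**Theorem 4.5.** Suppose that the classes are $\epsilon$-separated and that each satisfies Condition 4.1.

1. For every $\alpha\in(0,1]$, some optimal classifier has conditional risk $0$ or $1$ on all classes but at most one.
2. If $0<\alpha\le\min_i p_i$, then
$$\mathrm{Rob}^\epsilon_\mu(\mathcal F_\alpha)=1-\min_i\ p_i\,h_i^\epsilon(\alpha/p_i).$$
If also $\kappa>0$ for every class, then the error region of every optimal classifier meets exactly one class manifold.
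3. If $0<\alpha\le\min_i p_i$ and $f$ is optimal, with $\beta=\mathrm{AdvRisk}^\epsilon_\mu(f)$, then
$$\text{In-AdvRisk}^R_\mu(f)\le\alpha(\beta/\alpha)^{R/\epsilon}\qquad\text{for all }R\ge\epsilon.$$

The next corollary, proved in Appendix A.5, compares different risks and radii with no loss of constants.

**Corollary 4.6.** Under Condition 4.1, the quantity $\frac1\epsilon\log\frac{h^\epsilon(\alpha)}{\alpha}$ is nonincreasing in both $\alpha\in(0,1]$ and $\epsilon>0$. The profile $I$ is concave on $(0,1)$, where it satisfies

$$I(\alpha)=\sup_{\epsilon>0}\ \frac\alpha\epsilon\log\frac{h^\epsilon(\alpha)}{\alpha}.$$

Finally, log-concavity is necessary if Theorem 4.3 is to survive truncation. The proof is in Appendix A.6.

**Theorem 4.7.** Fix a norm on $\mathbb R^n$, and let $\mu$ be a probability measure with a positive $C^2$ density on an open convex set $\Omega$. Then $\mu$ is log-concave if and only if the concentration function of $\mu(\cdot\mid C)$ is concave for every $\epsilon>0$ and every compact convex $C\subset\Omega$ with nonempty interior.

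**Remark 4.8.** By Corollary 4.6, one value of the concentration function controls a whole range. If $h^R(\alpha_0)\ge\beta_0$, then every set with $\mu(E)\le\alpha_0$ satisfies

$$\mu(E_\epsilon)\ge(\beta_0/\alpha_0)^{\epsilon/R}\,\mu(E)\qquad\text{for all }0<\epsilon\le R.$$

Thus a vulnerability bound for inaccurate classifiers under strong attacks also constrains accurate classifiers under weak attacks. In the Riemannian setting, the limit $\epsilon\to0$ is a form of the theorem of Milman (2010).

## 5 Examples

This section examines the scope and tightness of the results on explicit models.

### 5.1 Linear Generators

Let $g_i(z)=A_iz+b_i$ with $A_i\ne0$, and assume that the classes are $\epsilon$-separated. Let $z$ be a standard Gaussian vector, possibly conditioned on a convex body, as in the truncated sampling of Brock et al. (2019). Convex conditioning and linear maps preserve strong log-concavity. Theorem 4.5 therefore applies with $\kappa>0$ in every norm, including $\ell_1$ and $\ell_\infty$. For $\alpha\le\min_i p_i$, no classifier that errs on two classes is optimal.

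Without truncation, with $A_i^\top A_i=L^2\,\mathrm{Id}$ and the $\ell_2$ metric, we have $h_i^\epsilon(a)=\Phi(\Phi^{-1}(a)+\epsilon/L)$. Part 2 of Theorem 4.5 then becomes the bound of Zhang et al. (2020), with equality.

### 5.2 Tightness at Larger Strengths

For the density $\frac12e^{-|x|}$ on the line, half-lines are optimal at every radius (Bobkov, 1996). A half-line of measure $\alpha$ has $\mu(E_R)=\alpha e^R$ whenever $\alpha e^R\le\frac12$. Theorem 4.4 is an equality throughout this range.

### 5.3 General Lipschitz Generators

Fix $K\ge2$ and $0<\alpha<1/(4K)$. Spread masses $\alpha$, $\alpha/2$ and $1-3\alpha/2$ uniformly over $[0,1]$, $[1,2]$ and $[2,3]$. The density is bounded below, so this distribution is a Lipschitz image of a Gaussian. Take $K$ distant translates with equal weights, and let $\epsilon=1$.

The classifier that errs on the first interval of every class has risk $\alpha$ and adversarial risk $3\alpha/2$. A classifier in $\mathcal F_\alpha$ that errs on only one class has conditional risk at least $2\alpha$ there. It must err in the third interval, so its adversarial risk is at least $(1-3\alpha/2)/K$. Confining the errors to one class thus loses an unbounded factor as $\alpha\to0$.

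Part 3 of Theorem 4.5 fails as well. At $R=3$, every classifier in $\mathcal F_\alpha$ has in-distribution adversarial risk at least $1/K$, which exceeds $\alpha(3/2)^3$.

## 6 Conclusions

For separated log-concave classes, the single-class allocation in the bound of Zhang et al. (2020) is a property of the true optimum. It follows from concavity of the concentration function, which holds at every radius and in every norm. Optimal error regions also obey a sharp growth bound at all larger radii. Lipschitz continuity of the generator does not imply these properties, and we make no claim that trained image generators satisfy Condition 4.1. Whether they satisfy a useful approximate version remains open.

## Appendix A: Proofs of the Main Theorems

In A.1–A.3 and A.5 we assume Condition 4.1, and we write $h=h^\epsilon$ when the radius is fixed.

### A.1 Auxiliary Lemmas

By Condition 4.1(a), for $r>0$ the sets $\{d_E<r\}$, $\{x:\exists e\in E,\ \Delta(x,e)\le r\}$ and $E_r$ have the same measure. Spheres are null, and hence so are points. Intersecting a closed set with balls therefore produces closed subsets of every smaller measure.

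Call a nonempty closed set $E$ *solid* if it is the support of $\mu|_E$. A closed set $E$ of positive measure has a solid subset of the same measure, namely the support of $\mu|_E$.

**Lemma A.1.** The function $h$ is lower semicontinuous. For each $\alpha>0$ there is a solid $(\alpha,\epsilon)$-optimal set.

*Proof.* Let $\mu(E^k)\ge\alpha_k\to\alpha>0$. Pass to a subsequence along which $\mu(E^k_\epsilon)$ tends to its lower limit. The sets $E^k$ eventually meet a fixed ball. By Arzelà–Ascoli, along a further subsequence $d_{E^k}$ converges pointwise to a 1-Lipschitz function $u$.

The closed set $E=\{u=0\}$ contains every point that lies in infinitely many $E^k$, so $\mu(E)\ge\alpha$. Since $u\le d_E$, each point of $\{d_E<\epsilon\}$ eventually lies in $E^k_\epsilon$. Fatou's lemma gives $\mu(E_\epsilon)\le\liminf_k\mu(E^k_\epsilon)$.

This proves attainment and lower semicontinuity at $\alpha>0$, and we may replace $E$ by its solid subset. Lower semicontinuity at $0$ is immediate. ∎

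We record one consequence of Definition 3.3. Let $C\subset E_\epsilon$ be compact and put $E'=E\setminus C_\epsilon$. The set $\{d_{E'}<\epsilon\}$ lies in $E_\epsilon$ and misses $C$. Hence

$$\mu(C)\le\mu(E_\epsilon)-h\big(\mu(E)-\mu(E\cap C_\epsilon)\big).\tag{1}$$

We also use the following form of the marriage theorem.

**Lemma A.2** (Strassen, 1965). Let $\sigma,\tau$ be finite measures on $\mathcal M$ such that $\sigma(C)\le\tau(C_\epsilon)$ for every closed $C$. Then there is a Markov kernel $P$ that moves $\sigma$-almost every point by at most $\epsilon$ and satisfies $\sigma P\le\tau$.

The usual statement assumes equal total masses. To reduce to it, give $\sigma$ an extra atom of mass $\tau(\mathcal M)-\sigma(\mathcal M)$ that may be matched with any point.

The next lemma is the main step.

**Lemma A.3.** Let $E$ be solid, $R>\epsilon$ and $\lambda>0$. Let $S\subset\{d_E<R\}$ be nonempty and compact, at distance $\delta$ from $E$. Suppose that

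$$\mu(C)\le\lambda\,\mu(E\cap C_\epsilon)\qquad\text{for every compact }C\subset E_\epsilon\cap S_{R-\epsilon}.\tag{2}$$

Then, for $0\le r\le R$ and $s=r/R$,

$$\mu(S)\le\lambda^{(R-r)/\epsilon}\,e^{-\kappa s(1-s)\delta^2/2}\,\mu(E_r\cap S_{R-r}).\tag{3}$$

*Proof.* We may assume $\mu(S)>0$. Put $\nu_1=\mu(\cdot\mid S)$, and let $\mathcal N$ be the set of probability measures $\nu$ on $E$ with $W_\infty(\nu,\nu_1)\le R$. These measures live on the compact set $E\cap S_R$, and $\mathcal N$ is weakly compact.

Some member of $\mathcal N$ has finite entropy. Indeed, for each $y\in S$ choose $e\in E$ and $\rho>0$ with $\Delta(y,e)+2\rho<R$. Finitely many of the open balls $B(y,\rho)$ cover $S$. Partition $S$ accordingly, and send each piece to the corresponding law $\mu(\cdot\mid E\cap B(e,\rho))$, which is defined because $E$ is solid. The result belongs to $\mathcal N$ and has bounded density.

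Since $D$ is lower semicontinuous, it has a minimizer $\nu_0$ on $\mathcal N$, and $D(\nu_0)<\infty$. Put $\theta=\epsilon/R$ and take $\nu_\theta$ from Condition 4.1(b). It has finite entropy and is concentrated on the compact set $U=E_\epsilon\cap S_{R-\epsilon}$.

By (2), Lemma A.2 applies to $\sigma=\mu|_U$ and $\tau=\lambda\mu|_E$. Let $P$ be the resulting kernel and put $\nu'=\nu_\theta P$. Since $\nu_\theta\ll\sigma$, the measure $\nu'$ is concentrated on $E$, and

$$W_\infty(\nu',\nu_1)\le\epsilon+(R-\epsilon)=R.$$

Thus $\nu'\in\mathcal N$. By $\sigma P\le\tau$ and the data processing inequality,

$$D(\nu')-\log\lambda=\int\log\frac{d\nu'}{d\tau}\,d\nu'\le\int\log\frac{d(\nu_\theta P)}{d(\sigma P)}\,d\nu'\le\int\log\frac{d\nu_\theta}{d\sigma}\,d\nu_\theta=D(\nu_\theta).$$

Minimality of $\nu_0$ now gives

$$D(\nu_0)\le D(\nu')\le(1-\theta)D(\nu_0)+\theta D(\nu_1)+\log\lambda.$$

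Rearranging, $D(\nu_0)\le D(\nu_1)+\frac R\epsilon\log\lambda$.

Finally, take $\nu_s$ from Condition 4.1(b). It is concentrated on $E_r\cap S_{R-r}$, and the supports of $\nu_0$ and $\nu_1$ are at least $\delta$ apart. Therefore

$$-\log\mu(E_r\cap S_{R-r})\le D(\nu_s)\le D(\nu_1)+\frac{R-r}{\epsilon}\log\lambda-\frac\kappa2s(1-s)\delta^2.$$

Since $D(\nu_1)=-\log\mu(S)$, this is (3). ∎

### A.2 Proof of Theorem 4.3

*Proof.* We first prove the following claim.

**Claim.** Let $\lambda>0$ and $0\le a<\alpha<b\le1$. Suppose that $\alpha$ minimizes $G(x)=h(x)-\lambda x$ on $[a,b]$. Then some $\alpha'\in(\alpha,b)$ has $G(\alpha')\le G(\alpha)$, with strict inequality if $\kappa>0$.

Let $E$ be a solid $(\alpha,\epsilon)$-optimal set. If $\mu(E)>\alpha$, then $h$ is constant on $[\alpha,\mu(E)]$, which contradicts the minimality of $G(\alpha)$. So $\mu(E)=\alpha$. Also $h(\alpha)\le h(b)-\lambda(b-\alpha)<1$, so the set $O=\{d_E>\epsilon\}$ is nonempty.

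For $t>0$, the open set $\{0<d_E<t\}$ is nonempty because $\mathcal M$ is connected. Hence $\mu(E_t)>\alpha$. As $t\downarrow0$, we have $\mu(E_t)\to\alpha$ and

$$\mu\{\epsilon\le d_O\le\epsilon+t\}\to\mu\{d_O=\epsilon\}=0.$$

Fix $t>0$ so small that

$$\alpha':=\mu(E_t)<b\qquad\text{and}\qquad\mu\{\epsilon\le d_O\le\epsilon+t\}\le\alpha-a.$$

Put $R=\epsilon+t$, and let $S\subset\{\epsilon<d_E<R\}$ be nonempty and compact. We check (2). For compact $C\subset E_\epsilon\cap S_t$, the set $E\cap C_\epsilon$ lies in $\{\epsilon\le d_O\le\epsilon+t\}$. Its measure $m$ is therefore at most $\alpha-a$. By (1) and the minimality of $G(\alpha)$,

$$\mu(C)\le h(\alpha)-h(\alpha-m)\le\lambda m.$$

Now apply Lemma A.3 with $r=t$. We have $\delta\ge\epsilon$, and $S_\epsilon$ misses $E$. Thus

$$\mu(S)\le c\lambda\,\mu(E_t\setminus E),\qquad c=\exp\Big(-\frac{\kappa t\epsilon^3}{2R^2}\Big).$$

Taking the supremum over $S$ gives $\mu(E_R)-\mu(E_\epsilon)\le c\lambda(\alpha'-\alpha)$. Since $(E_t)_\epsilon\subset E_R$,

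$$h(\alpha')\le h(\alpha)+c\lambda(\alpha'-\alpha).$$

Here $c\le1$, and $c<1$ if $\kappa>0$. This proves the claim.

Suppose that $h$ is not concave. Then it lies strictly below its chord at some point of an interval $[a,b]$. The slope $\lambda$ of that chord is positive, because $h$ is nondecreasing. By Lemma A.1, the minimizers of $G$ on $[a,b]$ form a nonempty compact set, and this set lies in $(a,b)$. Applying the claim to the largest minimizer gives a contradiction.

Now let $\kappa>0$, and suppose that $h$ is affine on a nondegenerate interval $[a,b]$ on which $h<1$. Its slope $\lambda$ is positive, because $h$ is concave and $h(1)=1$. Then $G$ is constant on $[a,b]$, which contradicts the strict form of the claim. ∎

### A.3 Proof of Theorem 4.4

*Proof.* Existence is Lemma A.1. Let $E$ be $(\alpha,\epsilon)$-optimal, let $R>\epsilon$, and put $\lambda=h(\alpha)/\alpha$. Choose a solid set $F\subset\overline E$ with $\mu(F)=\alpha$. Then $\mu(F_\epsilon)=\mu(E_\epsilon)=h(\alpha)$.

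The open set $\{d_E<\epsilon\}\setminus F_\epsilon$ is null, hence empty. By moving along a geodesic, every point of $\{d_E<R\}$ is within $R-\epsilon$ of a point of $\{d_E<\epsilon\}$. It follows that $\{d_E<R\}\subset F_R$, so it suffices to bound $\mu(F_R)$.

Concavity and $h(0)=0$ give $h(\alpha-m)\ge\lambda(\alpha-m)$ for $0\le m\le\alpha$. By (1), every compact $C\subset F_\epsilon$ satisfies $\mu(C)\le\lambda\mu(F\cap C_\epsilon)$. Lemma A.3 with $r=0$ now gives $\mu(S)\le\lambda^{R/\epsilon}\alpha$ for every compact $S\subset\{d_F<R\}$. Taking the supremum over $S$ completes the proof. ∎

### A.4 Proof of Theorem 4.5

*Proof.* For a classifier $f$, put $E^i=\mathcal E_f\cap\mathcal M_i$. Then

$$\mathrm{Risk}_\mu(f)=\sum_ip_i\mu_i(E^i),\qquad\mathrm{AdvRisk}^\epsilon_\mu(f)\ge\sum_ip_i\mu_i(E^i_\epsilon).$$

Conversely, given sets $E^i\subset\mathcal M_i$, some classifier errs exactly on their union. For this classifier the inequality is an equality, by separation. Using monotonicity of each $h_i^\epsilon$, we obtain

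$$1-\mathrm{Rob}^\epsilon_\mu(\mathcal F_\alpha)=\inf\Big\{\sum_ip_ih_i^\epsilon(a_i):a\in[0,1]^K,\ \sum_ip_ia_i=\alpha\Big\}.$$

The objective is concave by Theorem 4.3, so the infimum is attained at a vertex of the polytope. A vertex has at most one coordinate outside $\{0,1\}$. Choosing each $E^i$ to be empty, all of $\mathcal M_i$, or an optimal set proves part 1.

If $\alpha\le\min_ip_i$, each vertex has a single nonzero coordinate, equal to $\alpha/p_i$. This proves the formula in part 2.

Keep this assumption, and let $f$ be optimal with adversarial risk $\beta$. Put $\lambda=\beta/\alpha$, and choose $0\le a_i\le\mu_i(E^i)$ with $\sum_ip_ia_i=\alpha$. Then $a_i\le\alpha/p_i$. Concavity and the formula just proved give

$$\mu_i(E^i_\epsilon)\ge h_i^\epsilon(a_i)\ge\frac{p_ia_i}{\alpha}\,h_i^\epsilon(\alpha/p_i)\ge\lambda a_i.\tag{4}$$

After multiplying by $p_i$ and summing, the left side is at most $\beta$ and the right side equals $\beta$. So every inequality in (4) is an equality.

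If $a_i=0$, then $\mu_i(E^i_\epsilon)=0$, and $E^i$ is empty because $\mu_i$ has full support. If $a_i>0$, then $E^i$ is $(a_i,\epsilon)$-optimal, and Theorem 4.4 gives $\mu_i(E^i_R)\le a_i\lambda^{R/\epsilon}$. Summing with weights $p_i$ proves part 3.

Finally, if $0<a_i<\alpha/p_i$, equality in (4) forces the concave function $h_i^\epsilon$ to be linear on $[0,\alpha/p_i]$. Theorem 4.3 rules this out when $\kappa>0$. In that case exactly one $a_i$ is positive, and all the other sets $E^i$ are empty. ∎

### A.5 Proof of Corollary 4.6

*Proof.* Monotonicity in $\alpha$ follows from concavity and $h^\epsilon(0)=0$. Monotonicity in $\epsilon$ follows from Theorem 4.4, since $h^R(\alpha)\le\mu(E_R)$.

Let $J(\alpha)$ denote the supremum in the statement. Testing with a closed set of measure $\alpha$ shows that $h^\epsilon(\alpha)\to\alpha$ as $\epsilon\downarrow0$. Hence

$$J(\alpha)=\lim_{\epsilon\downarrow0}\frac{h^\epsilon(\alpha)-\alpha}{\epsilon}.$$

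So $J$ is nonnegative and concave, and $J\le I$. The measure of a ball is a continuous monotone function of its radius, and has a finite derivative almost everywhere. Thus $I$ is finite at some point of $(0,1)$. By concavity, $J$ is finite and continuous on all of $(0,1)$.

For the reverse inequality, fix $0<a_0<\alpha<1$. For small $\epsilon$ we have $h^\epsilon(a_0)<\alpha\le h^\epsilon(\alpha)$. By continuity of $h^\epsilon$ on $(0,1)$, some $a\in(a_0,\alpha]$ satisfies $h^\epsilon(a)=\alpha$. Let $E$ be $(a,\epsilon)$-optimal. Then $\mu(E_\epsilon)=\alpha$, and Theorem 4.4 gives

$$\mu((E_\epsilon)_t)\le\alpha(\alpha/a)^{t/\epsilon}\qquad(t>0).$$

Therefore

$$I(\alpha)\le\frac\alpha\epsilon\log\frac\alpha a\le\frac\alpha aJ(a).$$

Letting $a_0\uparrow\alpha$ gives $I(\alpha)\le J(\alpha)$. ∎

### A.6 Proof of Theorem 4.7

*Proof.* Convex truncations preserve log-concavity, so one direction follows from Theorem 4.3.

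For the converse, first let $w$ be a positive nondecreasing probability density on $[0,\ell]$, with distribution function $F$. We claim that

$$h_w^\epsilon(\alpha)=F\big(F^{-1}(\alpha)+\epsilon\big)\qquad\text{if }0<\alpha\le\tfrac13\text{ and }\epsilon\,w(\ell)\le\tfrac13.\tag{5}$$

Put $x=F^{-1}(\alpha)$. The set $[0,x]$ gives the upper bound, which is at most $2/3$. Let $E$ be a closed optimal set and $B=\{d_E\ge\epsilon\}$. Both sets have measure at least $\alpha$, so both meet $[x,\ell]$. Between a closest pair of their points in $[x,\ell]$ lies an open interval of length at least $\epsilon$ contained in $E_\epsilon\setminus E$. Its measure is at least $F(x+\epsilon)-\alpha$, because $w$ is nondecreasing. This proves (5).

Suppose now that the density $\rho$ of $\mu$ is not log-concave. Then $\partial_v^2\log\rho(x_0)>0$ for some $x_0$ and some $v$ with $\|v\|=1$. After moving $x_0$ slightly along $v$, and reversing $v$ if necessary, we also have $\partial_v\rho(x_0)>0$. Choose $\ell>0$ so that both inequalities hold near the segment $x_0+[0,\ell]v$.

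Take a linear functional $\varphi$ of norm one with $\varphi(v)=1$. For small $\eta>0$, put

$$C^\eta=\{x_0+sv+y:0\le s\le\ell,\ \varphi(y)=0,\ \|y\|\le\eta\}.$$

Under $\mu(\cdot\mid C^\eta)$, the coordinate $s$ has an increasing density $w_\eta$. As $\eta\to0$, this density converges uniformly to $w(s)\propto\rho(x_0+sv)$. The distance between points of $C^\eta$ with coordinates $s$ and $s'$ lies between $|s-s'|$ and $|s-s'|+2\eta$. Taking projections and preimages of sets therefore gives

$$h_{w_\eta}^{\epsilon-2\eta}\le h^\epsilon_{\mu(\cdot\mid C^\eta)}\le h_{w_\eta}^\epsilon.$$

Fix $\epsilon<1/(3w(\ell))$. By (5), both bounds converge on $(0,1/3]$ to $F(F^{-1}(\alpha)+\epsilon)$. The derivative of this function is $w(x+\epsilon)/w(x)$, where $x=F^{-1}(\alpha)$. It is strictly increasing because $\log w$ is strictly convex. A pointwise limit of concave functions is concave, so some $C^\eta$ has a non-concave concentration function. ∎

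## Appendix B: Proof of Lemma 4.2

**Condition 4.1(a).** Only the statement about level sets needs proof. In case 1, we identify the affine hull of the support with $\mathbb R^n$ and work with Lebesgue measure. In case 2, we work with $\mu$, which is doubling by the Bishop–Gromov inequality (Sturm, 2006).

Suppose $d_E(x)=r>0$. Move a small distance $\rho$ from $x$ along a geodesic toward a nearest point of $\overline E$. The open ball of radius $\rho$ about the new point lies in $B(x,2\rho)$ and misses $\{d_E=r\}$. So the level set has no density points, and it is null.

**Condition 4.1(b), case 1.** We follow the displacement convexity argument of McCann (1997) for general convex costs (Gangbo and McCann, 1996; Agueh, 2005), and then pass to a limit.

For a compactly supported $\nu$ with Lebesgue density $q$, put $H(\nu)=\int q\log q$, and put $H(\nu)=+\infty$ if there is no density. Then $D(\nu)=H(\nu)+\int V\,d\nu$. Both terms are bounded below, so both are finite for $\nu_0$ and $\nu_1$.

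It suffices to find a coupling $(X,Y)$ of $\nu_0,\nu_1$ with $\|Y-X\|\le R$ almost surely, such that the law $\nu_s$ of $(1-s)X+sY$ satisfies

$$H(\nu_s)\le(1-s)H(\nu_0)+sH(\nu_1).\tag{6}$$

Indeed, we can then add the expectation of

$$V((1-s)X+sY)\le(1-s)V(X)+sV(Y)-\tfrac\kappa2s(1-s)\|Y-X\|^2.$$

This holds with $\kappa=0$ in general. In the strongly log-concave case it holds with some $\kappa>0$, by equivalence of norms.

*Smooth costs.* Let $c$ be smooth, with Hessian bounded above and below by positive multiples of the identity. We show that an optimal coupling for the cost $c(y-x)$ satisfies (6).

By Kantorovich duality, there is a continuous function $\chi$ on the support of $\nu_1$ such that the coupling is concentrated on pairs $(x,y)$ attaining

$$\phi(x)=\min_y\,[c(y-x)-\chi(y)].$$

The function $\phi$ is semiconcave, so it is twice differentiable almost everywhere by Alexandrov's theorem. At such a point, the first- and second-order conditions give

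$$y=T(x):=x+(\nabla c)^{-1}(-\nabla\phi(x)),\qquad\nabla^2\phi(x)\preceq M:=\nabla^2c(T(x)-x).$$

Thus $T$ has approximate differential $\nabla T=M^{-1}(M-\nabla^2\phi)$ almost everywhere. This is a product of a positive definite and a positive semidefinite matrix, so its eigenvalues are real and nonnegative. Exchanging the roles of $\nu_0$ and $\nu_1$ shows that $T$ is injective on a set of full $\nu_0$-measure.

For $0<s<1$, the map $T_s=(1-s)\,\mathrm{id}+sT$ is injective on such a set too. Suppose $T_s(x)=T_s(x')$, and put $v=T(x)-x$ and $v'=T(x')-x'$. The definition of $\phi$ gives

$$c(v)+c(v')\le c(T(x')-x)+c(T(x)-x')=c(sv+(1-s)v')+c((1-s)v+sv').$$

Strict convexity forces $v=v'$, and then $x=x'$.

We now use the change of variables formula for injective, approximately differentiable maps (Ambrosio et al., 2008, Lemma 5.5.3). It says that the image of a density has a density exactly when the Jacobian is almost surely nonzero, and that the usual formula then holds. Since $\nu_1$ has a density, the eigenvalues of $\nabla T$ are almost surely positive. So each $\nu_s$ has a density $q_s$, and

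$$q_s(T_s(x))=q_0(x)/\det\nabla T_s(x).$$

Applying $1-s+s\xi\ge\xi^s$ to each eigenvalue $\xi$ gives $\det\nabla T_s\ge(\det\nabla T)^s$. Hence

$$\log q_s(T_s(x))\le(1-s)\log q_0(x)+s\log q_1(T(x)).$$

Integration against $\nu_0$ proves (6).

*The limit.* Let $\psi(v)$ be the squared Euclidean distance from $v$ to $\{\|\cdot\|\le R\}$. This function is convex and has a 2-Lipschitz gradient. Let $\zeta_k$ be a smooth even probability density supported in the Euclidean ball of radius $1/k$, and put

$$c_k=\psi*\zeta_k+k^{-2}\|\cdot\|_2^2.$$

Each $c_k$ is a smooth cost of the kind just treated. Also $c_k\ge\psi$ by Jensen's inequality, and $c_k=O(k^{-2})$ on $\{\|\cdot\|\le R\}$. Since $W_\infty(\nu_0,\nu_1)\le R$, the optimal couplings for $c_k$ satisfy $\mathbb E\,\psi(Y-X)\to0$.

These couplings live on a fixed compact set, so a subsequence converges weakly. The limit has $\|Y-X\|\le R$ almost surely. It satisfies (6), because $H$ is weakly lower semicontinuous on measures supported in a fixed compact set.

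**Condition 4.1(b), case 2.** Akdemir et al. (2021) prove that on a non-branching space of finite measure, $\mathrm{CD}(0,N)$ implies the same condition for the Wasserstein distance $W_p$, for every $p>1$. In particular, $\nu_0$ and $\nu_1$ are joined by a $W_p$-geodesic $(\nu_s^p)$ with

$$D(\nu_s^p)\le(1-s)D(\nu_0)+sD(\nu_1).$$

For $1\le p'\le p$, we have $W_{p'}(\nu_0,\nu_s^p)\le sR$ and $W_{p'}(\nu_s^p,\nu_1)\le(1-s)R$. Take a weak subsequential limit as $p\to\infty$, and then let $p'\to\infty$. The entropy bound passes to the limit by lower semicontinuity. ∎
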